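# THE EXACT COMPLEXITY OF A NON-UNIFORM COVERING ALGORITHM FOR FUNCTIONS SATISFYING THE VANDERBEI CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many boxes the corner-cutting covering algorithm of Arutyunova, Dulliev and Zabotin can generate. Its step is never shorter than the step $h$ of the uniform grid, yet its worst case on the $n$-dimensional cube is of order $h^{-(2n-1)}$ rather than $h^{-n}$. We give the exact maximum, which is the same for every traversal order. On a linear function, breadth-first traversal attains this order, while depth-first traversal needs $h^{-1}$ boxes up to logarithms. If the minimum value is known in advance, the cost is at most of the order of the $n$-th power of the optimal cost, and this power is sharp. Either of two small changes to the algorithm restores the order $h^{-n}$. Bibl. 8. Tabl. 1.

## 1. Introduction

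Non-uniform coverings, introduced by Evtushenko [1], are a basic tool of deterministic global optimization. The further a computed value lies above the best value found so far (the record), the larger the neighbourhood that can be discarded. Vanderbei's condition [2] extends this principle from Lipschitz functions to all continuous functions on a box. It has been used in several dimensions in [3, 4].

For Lipschitz functions the cost of a good covering is well understood. The uniform grid has the optimal worst-case order [5]. For an individual function the optimal cost is described by an integral. This was shown for one variable in [6], for several variables up to a logarithm in [7], and without the logarithm in [8].

This paper concerns Algorithm I of Arutyunova, Dulliev and Zabotin [3]. It discards a cube at a corner of the current box and splits the remainder into at most $n$ boxes. The same splitting occurs in Jaszkiewicz's hypervolume algorithm QHV-II (arXiv:1612.03402), whose cost is analysed in terms of the number of input points. In [3] the traversal order and the parameters are compared experimentally, and the number of boxes is not estimated. We know of no earlier estimate of it.

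Every step of the algorithm is at least as long as the step $h$ of the uniform grid. We ask: *can these longer steps make the covering more expensive than the grid, and by how much?*

They can, because of thin boxes. A strip is made as wide as the step at its foot. If the next step along the strip is slightly shorter, a sliver of nearly the full length is split off and has to be covered separately. This can happen at every step. We obtain the following results.

- The maximum number of boxes is given by an explicit formula of order $h^{-(2n-1)}$ (Propositions 1 and 2). There is a fixed Hölder function on which the algorithm loses to the grid by a power of the accuracy, for all choices of the parameter $\eta$ and the traversal order (Proposition 3).
- With an exact initial record, the number of boxes is at most a constant times the $n$-th power of the integral of [6–8]. The power cannot be lowered (Propositions 4 and 5).
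- On one linear function, the depth-first schemes of [3] generate $h^{-1+o(1)}$ boxes and the breadth-first schemes generate $\Theta(h^{-(2n-1)})$ (Proposition 6). This gives a rigorous counterpart to the advantage of depth-first traversal observed in [3].
- Rounding the step, or cutting the longest edge first, gives the worst-case order $h^{-n}$ (Proposition 7).

## 2. Problem statement and analysis of the algorithm

Throughout, $n\ge2$, $\|\cdot\|$ is the maximum norm, and arithmetic is exact. Constants in asymptotic notation may depend on $n$.

**Definition 1** [2]. *A function $f$ satisfies the Vanderbei condition on a box $P\subset\mathbb R^n$ if for each $\eta>0$ there is $L(\eta)>0$ such that*

$$|f(x)-f(y)|\le L(\eta)\|x-y\|+\eta,\qquad x,y\in P. \tag{1}$$

The problem is to find a point at which $f\le f_*+\varepsilon$, where $f_*=\min_P f$. We write the boxes generated by the algorithm as half-open products $[a,b)=\prod_i[a^i,b^i)$. The point $a$ is the *corner* of the box, and $w^i=b^i-a^i$ are its *edges*.

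**Algorithm I** [3]

**Step 0.** Choose $\eta\in(0,\varepsilon)$ and put $L=L(\eta)$, $h=2(\varepsilon-\eta)/L$. Let the record $F$ be the value of $f$ at the corner of $P$. Put $P$ in the list.

**Step 1.** Remove a box $B=[a,b)$ from the list. Evaluate $f$ at the point $x=x(B)$ with $x^i=\min\{a^i+h/2,\,b^i\}$.

**Step 2.** Replace $F$ by $\min\{F,f(x)\}$ and compute the *step*

$$s=s(B)=h+\frac{f(x)-F}{L}\ge h .$$

**Step 3.** For each $i$ with $w^i>s$, add to the list the *child number $i$*,

$$\prod_{l<i}\big[a^l,\min\{a^l+s,b^l\}\big)\times[a^i+s,b^i)\times\prod_{l>i}[a^l,b^l).$$

Discard the remaining part of $B$, which is the *tile* $\prod_l[a^l,\min\{a^l+s,b^l\})$.

**Step 4.** Stop if the list is empty. Otherwise go to Step 1.

***Comments on Algorithm I***

**1.** The tile lies within distance $s-h/2$ of $x$, so (1) gives $f\ge F-\varepsilon$ on it. This is why we use the maximum norm. The definition in [3] uses the Euclidean norm, and all our examples satisfy that version with the same $L$.

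**2.** The boxes form a tree. We denote the number of its nodes by $N$; the algorithm evaluates $f$ exactly $N+1$ times. A node is named by the word of child numbers leading to it, and $i^t$ means $t$ copies of the letter $i$. The *move* to child $i$ shortens edge $i$ by $s$, *truncates* each edge $l<i$ to $\min\{w^l,s\}$, and leaves the other edges unchanged.

**3.** The move $i$ changes only the $i$-th coordinate of $x(B)$. It increases this coordinate by an amount in $(s-h/2,\,s]$, and by exactly $s$ if $w^i\ge s+h/2$.

**4.** The *traversal order* is the rule used to select a box in Step 1. Schemes 1a and 1b of [3] are depth-first. Schemes 2a and 2b are breadth-first and put the children in the queue in the order $n,\dots,1$ and $1,\dots,n$ respectively.

### The worst case

Put $\kappa(w)=\lceil w/h\rceil-1$. The *type* of a box is the vector $k$ with $k_i=\kappa(w^i)$. The uniform grid of step $h$ divides a box of type $k$ into $\prod_i(k_i+1)$ cells.

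For vectors $c,k$ of nonnegative integers define

$$R_i(c)=\sum_{l>i}c_l,\qquad W(c)=\prod_{i:\,c_i\ge1}\big(1+R_i(c)\big),\qquad G(k)=\sum_{0\le c\le k}W(c). \tag{2}$$

The unit cube has type $(K,\dots,K)$ with $K=\lceil1/h\rceil-1$. Passing from the sum to an integral gives

$$G(K,\dots,K)\sim\gamma_nK^{2n-1},\qquad \gamma_n=\int_{[0,1]^n}\prod_{i=2}^n(t_i+\dots+t_n)\,dt. \tag{3}$$

For example, $\gamma_2=1/2$, $\gamma_3=7/12$ and $\gamma_4=25/24$.

**Proposition 1.** *If $P$ has type $k$, then $N\le G(k)$ for every function and every traversal order.*

**Proof.** Consider a node of type $k$ with step $s$. Put $j=\max\{1,\kappa(s)\}$, so that $jh\le s\le(j+1)h$. If child $i$ exists, then $k_i\ge j$, and the type of this child is coordinatewise at most

$$k^{(i)}=\big(\min\{k_1,j\},\dots,\min\{k_{i-1},j\},\ k_i-j,\ k_{i+1},\dots,k_n\big). \tag{4}$$

The function $G$ is nondecreasing. By induction on $k_1+\dots+k_n$, it is therefore enough to prove

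$$1+\sum_{i:\,k_i\ge j}G(k^{(i)})\le G(k). \tag{5}$$

Let $A(c)$ be the set of indices $i$ such that $c_i\ge j$ and $c_l\le j$ for all $l<i$. Shift the summation variable in $G(k^{(i)})$ by $je_i$, where $e_i$ is the $i$-th unit vector. The left side of (5) becomes

$$1+\sum_{0\le c\le k}\ \sum_{i\in A(c)}W(c-je_i).$$

Since $A(0)=\varnothing$ and $W(0)=1$, it remains to show that the inner sum is at most $W(c)$.

Let $A(c)=\{i_1<\dots<i_r\}$ with $r\ge1$, and put $p_u=1/(1+R_{i_u}(c))$. By the definition of $A(c)$, we have $c_{i_u}=j$ for $u<r$. Subtracting $je_{i_u}$ from $c$ affects the product $W(c)$ as follows:

- no factor increases;
- for each $v<u$, the factor with index $i_v$ is multiplied by $1-jp_v\le1-p_v$;
- if $u<r$, the factor $1/p_u$ with index $i_u$ disappears.

Hence

$$\sum_{u=1}^r\frac{W(c-je_{i_u})}{W(c)}\le\sum_{u<r}p_u\prod_{v<u}(1-p_v)+\prod_{v<r}(1-p_v)=1.\qquad\square$$

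The next lemma shows that decreasing steps produce the slivers counted by $G$.

**Lemma 1.** *Suppose that the steps strictly decrease along every branch of the subtree of a node $B$. Suppose also that $w^i(B)>m_is(B)$ for all $i$, where the $m_i$ are nonnegative integers. Then the subtree has at least $G(m)$ nodes.*

**Proof.** Call a word *admissible* if each letter $i$ occurs at most once after the first occurrence of a letter greater than $i$.

There are exactly $W(c)$ admissible words with $c_i$ copies of each letter $i$. To see this, insert the letters in the order $n,n-1,\dots,1$. If $c_i\ge1$, then either all copies of $i$ go to the front, or all but one go to the front and the remaining copy follows one of the $R_i(c)$ letters already present.

We show by induction on length that every admissible word with $c\le m$ names a node of the subtree. Suppose a prefix names a node with step $s$, and the next letter is $i$. The prefix contains at most $m_i-1$ copies of $i$.

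If it contains no greater letter, then edge $i$ exceeds $m_is(B)-(m_i-1)s(B)\ge s$.

Otherwise, the same calculation shows that edge $i$ exceeded $s(B)$ just before the first greater letter. By admissibility, no move $i$ has been made since then. So the edge has only been truncated to steps of proper ancestors, and all these steps exceed $s$.

In both cases child $i$ exists. $\square$

**Proposition 2.** *For every box $P$ of type $k$, every $L>0$ and all $\varepsilon>\eta>0$, there is an $L$-Lipschitz function for which $N=G(k)$ under every traversal order.*

**Proof.** Let $a,b$ be the lower and upper vertices of $P$. Put

$$\varphi(x)=1+\sum_i(b^i-x^i),\qquad f(x)=\min\{L\|x-a\|,\ \delta\varphi(x)\}.$$

Choose $\delta>0$ so small that

$$n\delta\le L,\qquad \delta\varphi(a)\le L\|x(P)-a\|,\qquad k_i\big(h+\delta\varphi(a)/L\big)<w^i\ \text{ for all } i.$$

The last condition can be met because $k_ih<w^i$.

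The function $f$ is $L$-Lipschitz, and $f(a)=f_*=0$, so the record never changes. By Comment 3, every point $x(B)$ is coordinatewise at least $x(P)$. Hence $s(B)=h+\delta\varphi(x(B))/L$, and this strictly decreases along every branch. Lemma 1 gives $N\ge G(k)$, and Proposition 1 gives equality. $\square$

The extremal function above depends on $h$. For non-Lipschitz functions, where $L(\eta)\to\infty$ as $\eta\to0$, the same effect occurs with a fixed function.

**Proposition 3.** *Let $f$ be continuous on $P=[0,1]^n$, with $f(0)=f_*$, and strictly decreasing in each variable on $\{x\in P: x^1\ge1/2\}$. There are $c,L_0>0$, depending only on $f$, such that $N\ge cL^{2n-1}$ whenever $\varepsilon\le1$ and $L\ge L_0$, under every traversal order.*

**Proof.** The record is always $f_*$, and all steps are at most $\bar s=(2+\max f-f_*)/L$. Let $L$ be so large that $\bar s<1/4$.

Starting from the root, follow child 1 until the first coordinate of the corner is at least $1/2$. All edges of the box reached exceed $1/2-\bar s$. In its subtree the steps strictly decrease along every branch. Apply Lemma 1 with $m_i=\lfloor1/(2\bar s)\rfloor-1$, and then use (3). $\square$

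For example, take $0<\alpha<1$ and

$$f(x)=\min\Big\{2n(2\|x\|)^\alpha,\ 2n-\sum_ix^i\Big\}.$$

This function is $\alpha$-Hölder, so (1) holds with $L(\eta)$ of order $\eta^{1-1/\alpha}$. No smaller order is possible, as one sees by comparing the origin with a nearby point where $f=2\eta$.

With $\eta=\varepsilon/2$, the uniform grid has $O(\varepsilon^{-n/\alpha})$ cells. Algorithm I generates $\Omega(\varepsilon^{-(2n-1)(1-\alpha)/\alpha})$ boxes for every $\eta<\varepsilon$ and every traversal order. The second exponent is the larger one when $\alpha<(n-1)/(2n-1)$.

### Comparison with the optimal cost for an individual function

Put $C_0=1$ and $C_m=1+mC_{m-1}$, so that $C_n=\sum_{r=0}^n n!/r!<e\,n!$.

**Proposition 4.** *Let a node $B_0$ be covered by $S$ half-open cubes. Suppose that whenever a node of its subtree has its corner in one of these cubes, its step is at least the side of that cube. Then the subtree has at most $C_nS^n$ nodes.*

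**Proof.** The tiles of the subtree partition $B_0$, and there is one tile for each node. This partition is produced by successive cuts. At a node $[a,b)$ there is one cut, along $\{y^i=a^i+s\}$, for each $i$ with $w^i>s$.

An *$m$-flat* is a set obtained by fixing all but $m$ coordinates. Let $M_m$ be the largest number of tiles that meet one $m$-flat. Then $M_0=1$, and $M_n$ is the number of nodes.

Fix an $m$-flat $\Lambda$ with $m\ge1$, and let $I$ be the set of its free coordinates. A cut increases the number of pieces meeting $\Lambda$ by at most one. It does so only if its direction belongs to $I$ and its node meets $\Lambda$. Thus the number of tiles meeting $\Lambda$ is at most

$$1+\sum_{i\in I}\#\{B:\ B\cap\Lambda\ne\varnothing,\ w^i(B)>s(B)\}.$$

Fix $i\in I$ and a cube $Q=\prod_l[q^l,q^l+d)$ of the cover. Consider those nodes counted in the $i$-th term whose corners lie in $Q$.

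None of them is a descendant of another, because a move from such a node increases a coordinate of the corner by at least $d$. They are therefore pairwise disjoint.

Each of them satisfies $a^i<q^i+d\le a^i+d<b^i$. It therefore meets the $(m-1)$-flat $\Lambda\cap\{y^i=q^i+d\}$, and so contains a tile meeting this flat. Hence there are at most $M_{m-1}$ such nodes.

It follows that $M_m\le1+mSM_{m-1}$. Induction gives $M_m\le C_mS^m$. $\square$

Now let $P=[0,1]^n$ and $\eta=\varepsilon/2$, so that $h=\varepsilon/L$. Put

$$\sigma(x)=\frac{f(x)-f_*+\varepsilon}{L},\qquad J=\int_P\sigma(x)^{-n}\,dx .$$

For functions with Lipschitz constant at most $L/2$ and for $\varepsilon\le L$, the optimal number of evaluations needed to find and certify an $\varepsilon$-solution is of order $J$. The upper bound is due to [7] and the lower bound to [8]. We use this fact only to interpret the next statement.

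**Proposition 5.** *Let $f$ satisfy (1), and let the initial record equal $f_*$. Then, under every traversal order,*

$$N\le C_n\max\{1,\,8^nJ\}^n .$$

*Conversely, for every sufficiently small $h$ there is an $(L/2)$-Lipschitz function with $f(0)=f_*$ for which $J=\Theta(h^{-1})$ and $N=\Omega(J^n)$ under every traversal order.*

**Proof.** We have $s(B)=\sigma(x(B))$, $\sigma\ge h$, and $|\sigma(x)-\sigma(y)|\le\|x-y\|+h/2$. For a node with corner $a$, this gives $\sigma(a)\le s+h\le2s$.

We use a standard dyadic partition. Starting from $[0,1)^n$, divide a cube $Q$ into $2^n$ equal cubes whenever its side exceeds $\frac12\inf_Q\sigma$. The resulting $S$ cubes satisfy the hypothesis of Proposition 4.

If $S>1$, the parent of a final cube $Q$ of side $d$ contains a point where $\sigma<4d$. Then $h<4d$, and so $\sigma<8d$ on $Q$. Hence $\int_Q\sigma^{-n}\ge8^{-n}$ and $S\le8^nJ$. This proves the upper bound.

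For the converse, let $\mu(x)=\max_{i<n}x^i$ and let $\varphi$ be as in Proposition 2. Put

$$f(x)=\min\Big\{\tfrac L2\|x\|,\ \ \delta\varphi(x)+\tfrac L4\max\{\mu(x)-2h,\,0\}\Big\},$$

where $\delta>0$, $n\delta\le L/4$ and $\delta\varphi(0)\le Lh/4$. Then $\sigma\ge\max\{h,\mu/4\}$ everywhere, and $\sigma\le5h/4$ where $\mu\le2h$. Integration gives $J=\Theta(h^{-1})$.

The root has a step $s_0\in(h,5h/4]$. Its child $n$ has edges $(s_0,\dots,s_0,1-s_0)$ and lies in $\{\mu\le2h\}$. At the root and throughout the subtree of this child, the step equals $h+\delta\varphi(x(B))/L$, so it strictly decreases along branches. Apply Lemma 1 to this child with the vector $(1,\dots,1,m)$, where $m=\lfloor1/(2h)\rfloor$. We obtain

$$N\ge G(1,\dots,1,m)\ge\sum_{t=1}^m t^{n-1}\ge m^n/n.\qquad\square$$

### Depth-first and breadth-first traversal

When the record changes during the run, the traversal order matters even for a linear function.

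**Proposition 6.** *Let $P=[0,1]^n$, $f(x)=-(x^1+\dots+x^{n-1}+3x^n)$ and $L=n+2$. As $h\to0$:*

*(a) every depth-first traversal has $h^{-1}\le N=O\big(h^{-1}\log^{n+1}(1/h)\big)$;*

*(b) both breadth-first schemes 2a and 2b have $N=\Theta\big(h^{-(2n-1)}\big)$.*

**Proof.** The Lipschitz constant of $f$ equals $L$, and so does the length of its range.

*Part (a).* Every node on the first branch traversed improves the record and has step $h$. Edge $n$ is never truncated, so this branch has at least $1/h$ nodes.

For the upper bound, define the *phase* of a node as $\lfloor(F-f_*)/h\rfloor$, where $F$ is the record after Step 2. Within one phase, $F\in[F^\circ,F^\circ+h)$ for a fixed number $F^\circ\ge f_*$. There are at most $L/h+1$ phases. *Mark* the first node of each phase, and let $\mathcal A$ consist of the marked nodes and their ancestors.

Let $B$ be a marked node other than the root, and let $B'$ be the preceding marked node. In a depth-first traversal, an ancestor of $B$ processed before $B'$ is also an ancestor of $B'$. So the proper ancestors that $B$ adds to $\mathcal A$ form a path lying entirely in the phase of $B'$.

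On this path put $z=f(x)-F^\circ+(L-1)h$. Then $(L-1)h\le z\le2L$ and $s\ge z/L$. By Comment 3, each move decreases $z$ by at least $s/2\ge z/(2L)$. The path thus has $O(\log(1/h))$ nodes, and

$$|\mathcal A|=O\big(h^{-1}\log(1/h)\big).$$

The other nodes form at most $n|\mathcal A|$ complete subtrees, each processed within one phase. Let $b$ be the upper vertex of the root of one such subtree. It belongs to the closure of a tile of that subtree, so the Lipschitz property gives $f(b)\ge F^\circ-Lh/2$.

For a node of the subtree with corner $a$, we have

$$f(x)-f(b)\ge\|b-x\|\ge\|b-a\|-h/2 .$$

Consequently $s\ge h/2+(\|b-a\|-3h/2)/L$. Since $L\ge3$,

$$s\ge\max\{h,\ \|b-a\|/L\}.$$

Put $Q_r=\prod_i[b^i-2^rh,\,b^i)$. Take the cube $Q_0$, and for $0\le r\le\log_2(1/h)$ divide $Q_{r+1}\setminus Q_r$ into fewer than $(2L)^n$ cubes of side $2^rh/L$. These $O(\log(1/h))$ cubes satisfy the hypothesis of Proposition 4. Each subtree therefore has $O(\log^n(1/h))$ nodes, which proves (a).

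*Part (b).* The upper bound follows from Proposition 1 and (3). For the lower bound we consider only depths up to $T=\lfloor1/(4h)\rfloor-1$. Put

$$q=1-3/L\in(0,1),\qquad f_t=f(x(P))-3th .$$

For a node of depth $t$, let $E=f(x)-f_t$. A prime will denote the value at a child.

*The records.* We claim that $E\ge0$ at all nodes, and that $E=0$ at the node $n^t$. This holds at the root. Suppose it holds up to depth $t$. Then a node of depth $t$ sees a record $F\ge f_t$, so $s\le h+E/L$. Its children satisfy

$$E'\ge E+3h-3s\ge qE\ge0 .$$

The node $n^t$ has step $h$, so its child $n$ has $E'=0$. This proves the claim. In particular, the record after level $t$ equals $f_t$.

*The steps.* Let $\mathcal U$ be the subtree of the node $11$. Put $D=E$ for scheme 2a and $D=E-3h$ for scheme 2b. We claim that on $\mathcal U$

$$D>0,\qquad s=h+D/L. \tag{6}$$

In scheme 2a, the node $n^t$ is the first of its level, so every node of that level sees the record $f_t$. Hence $s=h+E/L$. Two moves from the root give $D=4h-2h/L$ at the node $11$.

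In scheme 2b, the node $1$ improves the record and has step $h$, so $D=h$ at the node $11$. At each depth $t\ge2$, the nodes of $\mathcal U$ precede all other nodes. If $D>0$ at all of them, none improves the record $f_{t-1}$, and hence $s=h+D/L$.

In both schemes positivity passes to the next level, because $D'\ge D+3h-3s=qD$. This proves (6).

By Comment 3, moves within $\mathcal U$ satisfy

$$2h\le D'\le(1-1/L)D+5h/2\quad\text{for a move } i<n,\qquad D'=qD\quad\text{for a move } n. \tag{7}$$

The equality in (7) requires $w^n\ge s+h/2$. We verify this together with the bounds $D\le5Lh/2$ and $s\le7h/2$, by induction on depth. The bound on $s$ holds at the root and at the node $1$, and both bounds hold at the node $11$. While they hold along a branch, an edge that has never been truncated has length at least $1-7Th/2\ge4h$. So (7) applies, and it preserves the bounds. In particular, a move along a never-truncated edge is always possible.

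*The nodes.* Put $m=\lfloor T/(n^2+5n)\rfloor$, and let $h$ be so small that $(5L/2)q^m<1$. Consider the words

$$1^{p_1}2^{p_2}\cdots(n-1)^{p_{n-1}}\ \ n^{t_1}\,1\ n^{t_2}\,2\,\cdots\,n^{t_{n-1}}\,(n-1)\ n^{t_n},$$

where $2\le p_i\le m+1$ and $2jm<t_j\le(2j+1)m$. There are $m^{2n-1}$ such words, and each has length at most $T$. We show that each names a node.

Put $t_0=0$. We prove the following by induction on $j$:

*just before the block $n^{t_j}$ we have $D\ge h$, and the edges $j,\dots,n-1$ are at least $h+hq^{t_{j-1}}/L$.*

The moves before the first such block use only never-truncated edges. From the node $11$ onwards they keep $D\ge h$, so every truncation is to a step of at least $h+h/L$. This gives the assertion for $j=1$.

The block $n^{t_j}$ is always possible, and the steps strictly decrease along it. Since $t_j-t_{j-1}>m$, at its end we have

$$hq^{t_j}\le D\le(5Lh/2)\,q^{t_j}<hq^{t_{j-1}}.$$

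The current step is thus smaller than the edges $j,\dots,n-1$ were before the block. It is also smaller than every step to which they were truncated during the block. So, for $j<n$, the move $j$ is possible. It leaves the edges $j+1,\dots,n-1$ larger than $h+hq^{t_j}/L$, and by (7) it gives $D\ge2h$. This completes the induction.

Hence $N\ge m^{2n-1}=\Omega(h^{-(2n-1)})$. $\square$

In this example $J=\Theta(\log(1/h))$. So the assumption on the initial record in Proposition 5 cannot be omitted.

### Two modifications

**Proposition 7.** *Let $P$ have type $k$. Each of the following changes to Step 3 preserves the correctness of the algorithm, and the stated bound holds for every function and every traversal order.*

*(a) If $s$ is replaced by $h\lfloor s/h\rfloor$, then $N\le\prod_i(k_i+1)$.*

*(b) If the axes are renumbered at each node so that $w^1\ge\dots\ge w^n$, then $N\le C_n\prod_i\max\{k_i,1\}$.*

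**Proof.** Neither change enlarges the discarded tile, so Comment 1 still applies.

In case (a), all corners are points of the grid of step $h$ in the half-open box $P$. Different nodes have different corners, because each corner lies in its own tile. This proves (a).

In case (b), put $\Psi(k)=C_m\prod_{i:\,k_i\ge1}k_i$, where $m$ is the number of nonzero entries of $k$. The function $\Psi$ is symmetric and nondecreasing. As in Proposition 1, it is enough to prove (5) with $\Psi$ in place of $G$, for $k_1\ge\dots\ge k_n$.

Put $U=\prod_{l\le m}k_l$ and $V=\prod_{l\le m}\min\{k_l,j\}\ge1$. By (4), the terms with $k_i>j$ telescope:

$$\sum_{i:\,k_i>j}\Psi(k^{(i)})=C_m(U-V).$$

If $k_i=j$, then $k_l\le j$ for all $l>i$, so $\Psi(k^{(i)})=C_{m-1}V/j$. There are at most $m$ such terms. The left side of (5) is therefore at most

$$1+C_m(U-V)+mC_{m-1}V\le C_mU=\Psi(k)$$

for $m\ge1$. For $m=0$ both sides of (5) equal 1. $\square$

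## 3. Numerical illustrations

Table 1 evaluates the formulas above for the unit cube. No new runs of the algorithm were made.

| $n$ | $1/h$ | Uniform grid; bound with rounded steps | Bound with longest edge first | Exact worst case of Algorithm I |
|---|---|---|---|---|
| 2 | 10 | 100 | 405 | 505 |
| 2 | 100 | 10 000 | 49 005 | 500 050 |
| 3 | 10 | 1 000 | 11 664 | 54 460 |
| 3 | 100 | 1 000 000 | 15 524 784 | 5 791 920 850 |

Table 1: Numbers of boxes given by Propositions 1, 2 and 7

The slivers used in Proposition 6(b) are exponentially thin, so a floating-point run need not reproduce that count. The loss to the grid is nevertheless visible in the experiments of [3].

For the first test function there, $P=[-2,12]^2$, $\varepsilon=0.5$, $\eta=0.45$ and $L(\eta)=25/(2\eta)$. This gives $h=0.0036$ and a uniform grid of $3889^2=15\,124\,321$ cells. Table 3 of [3] reports $105\,214\,288$ boxes for scheme 2a and $102\,526\,635$ for scheme 2b, almost seven times as many.

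This value of $L(\eta)$ is stated in [3] for the norm $\|\cdot\|_1$. Even if it is doubled to pass to the maximum norm, the grid has only $7778^2=60\,497\,284$ cells. By Proposition 7(a), the algorithm with rounded steps cannot exceed the corresponding grid count.

# LIST OF CITED LITERATURE

1. Yu. G. Evtushenko. Numerical methods for finding global extrema (case of a non-uniform mesh). *Zh. Vychisl. Mat. Mat. Fiz.* 11:6 (1971), 1390–1403.
2. R. J. Vanderbei. Extension of Piyavskii's algorithm to continuous global optimization. *J. Global Optim.* 14 (1999), 205–216.
3. N. K. Arutyunova, A. M. Dulliev, V. I. Zabotin. Global optimization of multivariable functions satisfying the Vanderbei condition. arXiv:1912.13016. All references in the text are to the arXiv version.
4. V. I. Zabotin, P. A. Chernyshevsky. Continuous global optimization of multivariable functions based on Sergeev and Kvasov diagonal approach. *Zhurnal SVMO* 24:4 (2022), 399–418.
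5. Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004, Section 1.1.
6. P. Hansen, B. Jaumard, S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* 16 (1991), 334–350.
7. F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS* 2021; arXiv:2102.01977.
8. R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
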